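\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\bx}{\bar{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ker}{{\rm Ker}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fIL}{f_{\rm IL}}

\begin{document}

\title{SHARP COMPARISON OF ITERATIVE $\ell_1$ MINIMIZATION WITH BASIS PURSUIT FOR ARBITRARY MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin and Xin proved, for an arbitrary sensing matrix, that their iterative $\ell_1$ (IL$_1$) algorithm recovers every vector on a support $T$ provided basis pursuit does. We keep the matrix arbitrary and allow basis pursuit to fail on a fraction $f$ of the sign patterns on $T$. For any magnitudes, IL$_1$ then fails on a fraction at most $2f$. For Gaussian amplitudes and $0<f<1/2$, it fails strictly less often than basis pursuit once its smoothing parameter is small. If the parameter is halved at each step, IL$_1$ recovers every vector with at most $d$ entries per scale as soon as $f<2^{-d}$. For random amplitudes with probability at most $q$ per scale, its failure probability is at most $f^{\kappa(q)-o(1)}$, where $\kappa(q)=\min\{1/q,\log_2(2/q)\}$. The factor $2$, the thresholds $1/2$ and $2^{-d}$, and the exponent $\kappa(q)$ are optimal. Here a scale spans a ratio polynomial in $|T|$ and in the inverse margin with which basis pursuit succeeds, and polynomial growth of this ratio is necessary.
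\end{abstract}

\section{Introduction}
Compressed sensing (CS) asks for a sparse vector $\bx\in\R^n$ given the measurements $A\bx$, where $A\in\R^{m\times n}$ and $m<n$ \cite{CT,Don}. The standard decoder is basis pursuit,
\begin{equation}\label{BP}
\min_{x\in\R^n}\ \|x\|_1\quad\mbox{s.t.}\quad Ax=A\bx .
\end{equation}
Many methods try to improve its output by solving further convex problems in which the entries already found to be large are penalized less. Reweighted $\ell_1$ minimization \cite{CWB}, multi-stage convex relaxation \cite{Zhang} and iterative support detection \cite{WY} are of this kind. So is the iterative $\ell_1$ (IL$_1$) algorithm of Yin and Xin \cite{YX}, which applies the difference of convex functions algorithm (DCA) \cite{DCA} to a concave sparse metric.

Most guarantees for these methods need a well-behaved matrix. The error bounds in \cite{Needell,Zhang} assume restricted isometry or sparse eigenvalue conditions. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} proved that one reweighting raises the weak recovery threshold of Gaussian matrices for a class of continuous amplitude laws. Wang and Yin \cite{WY} worked under a truncated null space property, and pointed out that rapidly decaying entries can be detected a few at a time.

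Less is known when nothing is assumed about $A$. Gribonval and Nielsen \cite{GN} showed that if basis pursuit recovers all vectors of a given sparsity, then so does global minimization of a concave metric. Ga\"iffas and Lecu\'e \cite{GL} observed that a reweighting with infinite weights off the current support keeps a correct solution; such a step cannot restore a missed entry. The main theorem of Yin and Xin \cite[Theorem 4.1]{YX} says that IL$_1$ recovers all vectors supported on $T$ if basis pursuit does. They also treat single vectors whose nonzero entries have equal height \cite[Theorem 4.2]{YX}. Their main theorem gives no information once basis pursuit misses a single sign pattern, and neither theorem produces a vector that IL$_1$ recovers and basis pursuit does not.

We address both points, still for arbitrary $A$ and $T$. Whether (\ref{BP}) recovers a vector with support $T$ depends only on its signs. Let $f$ be the fraction of sign patterns on which it fails, so that the main theorem of \cite{YX} is the case $f=0$. We prove the following.
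\begin{itemize}
\item For any magnitudes, IL$_1$ fails on at most a fraction $2f$ of the sign patterns (Theorem \ref{two}).
\item For Gaussian amplitudes and $0<f<1/2$, the algorithm of \cite{YX} with a small smoothing parameter fails with probability strictly less than $f$ (Theorem \ref{fixed} and Corollary \ref{strict}).
\item If the parameter is halved at each step and $f<2^{-d}$, then IL$_1$ recovers \emph{every} vector on $T$ with at most $d$ entries per scale (Theorem \ref{uniform}).
\item With the same schedule and random amplitudes spread over several scales, the failure probability is at most a constant times a higher power of $f$ (Theorem \ref{power}). Under one more condition on $A$, an arbitrarily small success rate of basis pursuit becomes a success rate near one (Theorem \ref{any}).
\end{itemize}
The last three statements are for metrics with a Lipschitz, decaying derivative, which include those used in the experiments of \cite{YX}. The size of the gain for Gaussian amplitudes depends on the matrix and may be small. The large gains need a wide range of magnitudes, and we show that this is unavoidable when the matrix is arbitrary.

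The proofs combine the scale-by-scale detection idea of \cite{WY} with classical tools for random signs: the inequalities of L\'evy and Kahane \cite{LT}, and Fourier analysis and hypercontractivity on the cube \cite{OD}. They apply because an IL$_1$ step only has to certify a part of the sign pattern, and if that part has no certificate, then neither do half of its completions.

Section 2 contains the inequalities for random signs. Section 3 describes the algorithm and gives deterministic criteria for its success. The recovery theorems are in section 4, the examples showing their optimality in section 5, and conclusions in section 6.

\bigskip
{\bf Notations.} We fix $A$ and an index set $T$ of size $s\geq1$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\R^T$ is identified with the vectors supported on $T$. We write $e_i$ for the coordinate vectors, $\circ$ for the entry-wise product, and $|x|_{(j)}$ for the $j$th largest magnitude in $x$. Inside a probability, $\sigma$ is uniform on $\{\pm1\}^T$. Finally,
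$$
\kappa(q)=\min\Big\{\frac1q,\ \log_2\frac2q\Big\}\quad(0<q\leq1),\qquad \kappa(0)=\infty .
$$
The minimum equals $1/q$ for $q\geq1/2$ and $\log_2(2/q)$ for $q\leq 1/2$. It exceeds $1$ for every $q<1$.

\section{Preliminaries}
We assume throughout that the columns of $A$ indexed by $T$ are linearly independent. Otherwise $f=1$ and there is nothing to prove. The set
$$
\mathcal C=\{h_T:\ h\in\Ker(A),\ \|h_{T^c}\|_1\leq1\}
$$
is then a bounded symmetric polytope.

\begin{defin}
For $u\in\R^T$ and $0<\gamma\leq1$, let
$$
\|u\|_*=\max_{c\in\mathcal C}\langle u,c\rangle,\qquad
f_\gamma=\P(\|\sigma\|_*\geq\gamma),\qquad
\mu=\max_{i\in T}\|e_i\|_* .
$$
\end{defin}

Basis pursuit recovers the sign pattern $\sigma$ exactly when $\|\sigma\|_*<1$. This is the usual certificate condition \cite{Fuchs}; see Lemma \ref{step} below. Thus $f=f_1$, while $f_\gamma$ also counts the patterns recovered with a margin of at most $1-\gamma$. Since there are finitely many patterns,
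$$
f_\gamma=f\quad\mbox{for all $\gamma$ sufficiently close to $1$}.
$$
For $h\in\Ker(A)$ we have $|\langle u,h_T\rangle|\leq\|u\|_*\|h_{T^c}\|_1$. Consequently, if $\mu\leq1$, then
\begin{equation}\label{mu}
\|u\|_*\leq s\|u\|_\infty\quad(u\in\R^T),\qquad \|h\|_\infty\leq\|h_{T^c}\|_1\quad(h\in\Ker(A)).
\end{equation}

The first lemma is classical \cite{LT}. Part (b) is L\'evy's inequality and part (c) is Kahane's contraction principle.

\begin{lem}\label{levy}
Let $\|\cdot\|$ be a seminorm on $\R^T$, let $\gamma>0$, and put $\phi=\P(\|\sigma\|\geq\gamma)$.
\begin{itemize}
\item[(a)] If a sign pattern on $S\subseteq T$ has seminorm at least $\gamma$, then so do at least half of its completions to $T$, and $\phi\geq2^{-|S|}$.
\item[(b)] If $S_1\subseteq S_2\subseteq\dots\subseteq T$, then $\P(\max_j\|\sigma_{S_j}\|\geq\gamma)\leq2\phi$.
\item[(c)] If $u\in[0,1]^T$, then $\|u\circ\sigma\|\leq\max_{t\geq0}\|\sigma_{\{i:u_i>t\}}\|$. Hence $\P(\|u\circ\sigma\|\geq\gamma)\leq2\phi$.
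\item[(d)] If $T$ is linearly ordered, then $\P(\|\sigma_I\|\geq\gamma\mbox{ for some interval }I)\leq4\phi$.
\end{itemize}
\end{lem}
\begin{proof}
The vector $\sigma_S$ is the midpoint of $\sigma_S\pm\sigma_{T\setminus S}$, so one of these two has seminorm at least $\|\sigma_S\|$. Counting the completions of both $\sigma_S$ and $-\sigma_S$ gives (a). The event that $j$ is the first index with $\|\sigma_{S_j}\|\geq\gamma$ depends only on $\sigma_{S_j}$. Given this event, $\|\sigma\|\geq\gamma$ with probability at least $1/2$, and summing over $j$ gives (b). Part (c) follows from $u\circ\sigma=\int_0^1\sigma_{\{i:u_i>t\}}\,dt$ and (b). For (d), apply (b) to the initial segments and the seminorm $\max_J\|u_J\|$, where $J$ runs over the final segments. Then apply (b) to the final segments and $\|\cdot\|$.
\end{proof}

In particular, by (a),
\begin{equation}\label{half}
f_\gamma<1/2\quad\Longrightarrow\quad\mu<\gamma .
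\end{equation}

For $x\in[-1,1]^T$, let $\Phi(x)$ be the probability that $\|\sigma'\|_*\geq\gamma$ when $\sigma'$ has independent $\pm1$ entries with means $x_i$. This is the multilinear extension of the indicator of $\{\|\sigma\|_*\geq\gamma\}$. The next lemma is a hypercontractive inequality of the type studied by Ahlswede and G\'acs \cite{AG} and, for the erasure channel, by Nair and Wang \cite{NW}. We prove the form that we need.

\begin{lem}\label{hyper}
Let $\xi\in[-1,1]^T$ have independent symmetric entries with $\E\xi_i^2\leq q\leq 1$. For an integer $\ell\geq2$, put $q_\ell=q+(1-q)/\ell$. Then
$$
\E\,\Phi(\xi)^\ell\leq f_\gamma^{\,\kappa(q_\ell)} .
$$
\end{lem}
\begin{proof}
Write $\kappa=\kappa(q_\ell)$ and $r=\ell/\kappa\leq\ell$. We first show that
\begin{equation}\label{cosh}
1-q_\ell+q_\ell\cosh(\kappa\lambda)\leq(\cosh\lambda)^\kappa\qquad(\lambda\geq0).
\end{equation}
The two sides agree at $0$. With $\tau=\tanh\lambda$, the inequality between their derivatives reads
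$$
\varphi(\tau):=\tfrac12\big[(1+\tau)^\kappa-(1-\tau)^\kappa\big]\leq\tau/q_\ell .
$$
If $q_\ell\geq1/2$, then $1\leq\kappa\leq2$, so $\varphi$ is concave on $[0,1]$ and $\varphi(\tau)\leq\kappa\tau=\tau/q_\ell$. If $q_\ell\leq1/2$, then $\kappa\geq2$, so $\varphi$ is convex and $\varphi(\tau)\leq2^{\kappa-1}\tau=\tau/q_\ell$. This proves (\ref{cosh}).

For $0\leq b<1$, let $M_t=\frac12[(1+b)^t+(1-b)^t]$. Take $\lambda=r\,{\rm artanh}\,b$ in (\ref{cosh}) and multiply by $(1-b^2)^{\ell/2}$. We get
\begin{align*}
M_r^\kappa&\geq(1-q_\ell)(1-b^2)^{\ell/2}+q_\ell M_\ell\\
&\geq1+q_\ell(M_\ell-1)-\tfrac12(1-q)(\ell-1)b^2\ \geq\ 1+q(M_\ell-1),
\end{align*}
using Bernoulli's inequality and then $M_\ell-1\geq\binom\ell2b^2$. The odd moments of $\xi_i$ vanish and its even moments of positive order are at most $q$. Hence $\E(1+b\xi_i)^\ell\leq1+q(M_\ell-1)\leq M_r^\kappa$. By scaling, symmetry and continuity, this says that
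\begin{equation}\label{tensor}
\|g(\xi)\|_{L^\ell}\leq\|g(\sigma)\|_{L^r}
\end{equation}
for every affine $g\geq0$ on $[-1,1]$. The inequality extends by induction to multilinear $g\geq0$ on $[-1,1]^T$. Indeed, splitting off one coordinate and using Minkowski's inequality in the middle step,
$$
\|g(\xi_1,\xi')\|_{L^\ell}
\leq\big\|\,\|g(\sigma_1,\xi')\|_{L^r(\sigma_1)}\big\|_{L^\ell(\xi')}
\leq\big\|\,\|g(\sigma_1,\xi')\|_{L^\ell(\xi')}\big\|_{L^r(\sigma_1)}
\leq\|g(\sigma)\|_{L^r}.
$$
Now take $g=\Phi$ in (\ref{tensor}).
\end{proof}

We call $S$ a \emph{$q$-random set} if it contains each element of $T$ independently with probability $q$, independently of $\sigma$.

\begin{prop}\label{thin}
(a) Let $0<q<1$ and $0<\kappa<\kappa(q)$. There is a constant $C=C(q,\kappa)$ such that every $\xi$ as in Lemma \ref{hyper} satisfies
$$
\P(\|\xi\|_*\geq\gamma)\leq Cf_\gamma^{\,\kappa}.
$$
For a $q$-random set $S$ with $0\leq q\leq1$, the following also hold.
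\begin{itemize}
\item[(b)] If $f_\gamma<1$, the probability that every completion $v\in\{\pm1\}^T$ of $\sigma_S$ has $\|v\|_*\geq\gamma$ is at most $f_\gamma^{\,\kappa(q)}$.
\item[(c)] If $f_\gamma<1/2$, then $\P(\|\sigma_S\|_*\geq\gamma)\leq4q^2f_\gamma/(1-2f_\gamma)^2$.
\item[(d)] $\P(\|\sigma_S\|_*<\gamma)\geq(1-f_\gamma)^2$.
\end{itemize}
\end{prop}
\begin{proof}
(a) Fix a small $\eta>0$. Obtain $\tilde\xi$ from $\xi$ by replacing each entry of magnitude greater than $1-\eta$ by its sign. Then $\E\tilde\xi_i^2\leq q':=q+2\eta$. Conditioning on the magnitudes and applying Lemma \ref{levy}(c) to the seminorm $u\mapsto\|\,|\tilde\xi|\circ u\|_*$ gives
$$
\P(\|\xi\|_*\geq\gamma)\leq2\,\P(\|\tilde\xi\|_*\geq\gamma).
$$
Fix a value of $\tilde\xi$ with $\|\tilde\xi\|_*\geq\gamma$, and choose $c\in\mathcal C$ with $\langle c,\tilde\xi\rangle\geq\gamma$. Let $\sigma'$ have independent $\pm1$ entries with means $\tilde\xi_i$, and put $Y_i=c_i(\sigma_i'-\tilde\xi_i)$ and $Y=\sum Y_i$. Each $Y_i$ is either zero or satisfies $\E Y_i^2\geq\eta c_i^2$, and $|Y_i|\leq2|c_i|$. So $\E Y_i^4\leq(4/\eta)(\E Y_i^2)^2$, and therefore $\E Y^4\leq(4/\eta)(\E Y^2)^2$. Since $\E Y=0$, H\"older's inequality gives
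$$
(\E Y^2)^3\leq(\E|Y|)^2\,\E Y^4=4(\E Y_+)^2\,\E Y^4\leq4\,\P(Y\geq0)\,\E Y^2\,\E Y^4 .
$$
Thus $\Phi(\tilde\xi)\geq\P(Y\geq0)\geq\eta/16$, which is also true if $Y\equiv0$. By Markov's inequality and Lemma \ref{hyper},
$$
\P(\|\xi\|_*\geq\gamma)\leq2(16/\eta)^\ell f_\gamma^{\,\kappa(q'_\ell)} .
$$
Choose $\eta$ and $\ell$ so that $\kappa(q'_\ell)\geq\kappa$.

(b) The event is $\{\Phi(\sigma_S)=1\}$. Apply Lemma \ref{hyper} and let $\ell\to\infty$.

(c) Write $\Phi(x)=\sum_{J\subseteq T}\hat\Phi_J\prod_{i\in J}x_i$. Then $\hat\Phi_\emptyset=\sum_J\hat\Phi_J^2=f_\gamma$. Since $\Phi$ is even, $\hat\Phi_J=0$ for odd $|J|$. So $\Phi(\sigma_S)$ has mean $f_\gamma$ and variance $\sum_{J\neq\emptyset}q^{|J|}\hat\Phi_J^2\leq q^2f_\gamma$. By Lemma \ref{levy}(a), $\|\sigma_S\|_*\geq\gamma$ forces $\Phi(\sigma_S)\geq1/2$. Chebyshev's inequality gives the claim.

(d) The vector $\sigma_S$ is the midpoint of $\sigma$ and $\sigma''=\sigma_S-\sigma_{T\setminus S}$. Both have seminorm less than $\gamma$ with probability
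$$
\E(1-\Phi(\sigma))(1-\Phi(\sigma''))=(1-f_\gamma)^2+\sum_{J\neq\emptyset}(2q-1)^{|J|}\hat\Phi_J^2 .
$$
The last sum is nonnegative because only even $|J|$ occur.
\end{proof}

\section{Iterative $\ell_1$ framework}
As in \cite{YX}, let $p$ be continuous, concave and nondecreasing on $[0,\infty)$, with $0<p'(0+)<\infty$. The function $w(t)=p'(t+)/p'(0+)$ is nonincreasing, takes values in $[0,1]$, and has $w(0)=1$. For a smoothing parameter $\theta>0$, put
$$
R_\theta(t)=\sgn(t)\big(1-w(|t|/\theta)\big).
$$
This function is odd and nondecreasing, and we apply it to vectors entry by entry. A DCA step for the metric $\sum_ip(|x_i|/\theta)$, taken from the point $z$, solves
\begin{equation}\label{sub}
\min_x\ \|x\|_1-\langle y,x\rangle\quad\mbox{s.t.}\quad Ax=A\bx
\end{equation}
with $y=R_\theta(z)$. The objective is nonnegative and polyhedral, so minimizers exist.

\begin{algorithm}
\caption{Iterative $\ell_1$ minimization with parameters $\theta_1,\theta_2,\dots$}
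Let $x^{(1)}$ solve (\ref{BP}), and stop if $x^{(1)}=0$.
\begin{algorithmic}
\FOR{$k=1,2,\dots$}
\STATE let $x^{(k+1)}$ solve (\ref{sub}) with $y=R_{\theta_k}(x^{(k)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm of \cite{YX} has a \emph{fixed parameter}, $\theta_k=\theta$. We also use the \emph{halving schedule}
$$
\theta_k=2^{1-k}\|x^{(1)}\|_\infty ,
$$
which needs no knowledge of $T$ or $\bx$. We say that IL$_1$ \emph{recovers} $\bx$ if $x^{(k)}=\bx$ for all large $k$, whichever minimizers are selected.

The metric is called \emph{regular} if, for some $L\geq1$ and $\alpha>0$, the function $w$ is $L$-Lipschitz and $w(t)\leq Lt^{-\alpha}$. Then $R_\theta$ is $(L/\theta)$-Lipschitz. Table \ref{table} gives examples.

\begin{table}[htbp]
\caption{Sparse metrics and their regularity constants}\label{table}
\centering
\begin{tabular}{llll}
\toprule
metric & $p(t)$ & $w(t)$ & $(L,\alpha)$\\
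\midrule
smoothed log & $\log(1+t)$ & $(1+t)^{-1}$ & $(1,1)$\\
smoothed $\ell_{1/2}$ & $(1+t)^{1/2}$ & $(1+t)^{-1/2}$ & $(1,1/2)$\\
transformed-$\ell_1$ & $t/(1+t)$ & $(1+t)^{-2}$ & $(2,2)$\\
capped-$\ell_1$ & $\min\{t,1\}$ & $1_{\{t<1\}}$ & not regular\\
\bottomrule
\end{tabular}
\end{table}

\begin{lem}\label{step}
(a) Let $\bx\in\R^T$ and $v\in[-1,1]^T$. Every solution $\bx+h$ of (\ref{sub}) satisfies
$$
\big(1-\|y_{T^c}\|_\infty-\|v-y_T\|_*\big)\,\|h_{T^c}\|_1\leq\|\bx\|_1-\langle v,\bx\rangle .
$$
In particular $h=0$ if the first factor is positive and the right side is zero.

(b) Let $\bx$ have support exactly $T$ and sign pattern $\sigma$, and let $y\in[-1,1]^T$. Then $\bx$ is the unique solution of (\ref{sub}) if and only if $\|\sigma-y\|_*<1$. It is not a solution if $\|\sigma-y\|_*>1$.
\end{lem}
\begin{proof}
Comparing the objective at $\bx$ and $\bx+h$ gives
$$
\|\bx\|_1\geq\|\bx+h\|_1-\langle y,h\rangle\geq\langle v,\bx\rangle+\langle v-y_T,h_T\rangle+(1-\|y_{T^c}\|_\infty)\|h_{T^c}\|_1 .
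$$
This proves (a), since $h_{T^c}=0$ implies $h=0$. Taking $v=\sigma$ gives the sufficiency in (b). For the rest, choose $h\in\Ker(A)$ with $\|h_{T^c}\|_1\leq1$ and $\langle\sigma-y,h_T\rangle=-\|\sigma-y\|_*$. For small $t>0$, moving from $\bx$ to $\bx+th$ changes the objective by at most $t(1-\|\sigma-y\|_*)$.
\end{proof}

We now make the word ``scale'' precise. For a regular metric and $0<\gamma<1$, set
\begin{equation}\label{Gamma}
\eps=\frac{1-\gamma}{8s},\qquad \Gamma_\gamma=\frac{L}{\eps^2}\Big(\frac L\eps\Big)^{1/\alpha}.
\end{equation}
A \emph{window} of $\bx$ is a set $\{i:\ a<|\bx_i|\leq b\}$ with $0<a\leq b\leq\Gamma_\gamma a$. Basis pursuit needs a certificate for the whole sign pattern. IL$_1$ needs one only for each window.

\begin{prop}\label{window}
Let the metric be regular and let $\mu\leq1$. Suppose that $\bx\in\R^T\setminus\{0\}$ satisfies $\|\sgn(\bx)_W\|_*\leq\gamma$ for every window $W$. Then the halving schedule gives $x^{(k+1)}=\bx$ for all $k\geq1$ with $2^k\geq\|\bx\|_\infty/\min_{\bx_i\neq0}|\bx_i|$.
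\end{prop}
\begin{proof}
For $a>0$, let $v^a$ be the restriction of $\sgn(\bx)$ to $\{i:|\bx_i|>a\}$. Then
\begin{equation}\label{tail}
\|\bx\|_1-\langle v^a,\bx\rangle=\sum_{|\bx_i|\leq a}|\bx_i|\leq sa .
\end{equation}
We show by induction that
\begin{equation}\label{inv}
\|x^{(k)}-\bx\|_\infty\leq\eps\theta_k/L .
\end{equation}

For $k=1$, take $a=\|\bx\|_\infty/\Gamma_\gamma$. The support of $v^a$ is a window, so $\|v^a\|_*\leq\gamma$. Lemma \ref{step}(a) with $y=0$, together with (\ref{mu}), gives
$$
\|x^{(1)}-\bx\|_\infty\leq\frac{sa}{1-\gamma}\leq\frac{\eps}{8L}\|\bx\|_\infty .
$$
Hence $\frac12\|\bx\|_\infty\leq\theta_1\leq2\|\bx\|_\infty$, and (\ref{inv}) holds.

Assume (\ref{inv}) for some $k$. Put $\theta=\theta_k$, $y=R_\theta(x^{(k)})$ and $a=\eps^2\theta/L$. Then $\|y-R_\theta(\bx)\|_\infty\leq\eps$. Define
$$
u_i=\begin{cases}w(|\bx_i|/\theta)&\mbox{if }a<|\bx_i|\leq\Gamma_\gamma a,\\ 0&\mbox{otherwise.}\end{cases}
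$$
Since $w$ is nonincreasing, each set $\{i:u_i>t\}$ with $t\geq0$ is a window. So $\|u\circ\sgn(\bx)\|_*\leq\gamma$ by Lemma \ref{levy}(c).

The vector $v^a-R_\theta(\bx)$ agrees with $u\circ\sgn(\bx)$ where $a<|\bx_i|\leq\Gamma_\gamma a$. Its entries have magnitude at most $La/\theta\leq\eps$ where $|\bx_i|\leq a$, and at most $w(\Gamma_\gamma a/\theta)\leq\eps$ where $|\bx_i|>\Gamma_\gamma a$. By (\ref{mu}),
$$
\|y_{T^c}\|_\infty+\|v^a-y_T\|_*\leq\eps+\gamma+2s\eps\leq1-5s\eps .
$$
Lemma \ref{step}(a) and (\ref{tail}) now give $\|x^{(k+1)}-\bx\|_\infty\leq a/(5\eps)=\eps\theta_k/(5L)$, which completes the induction.

Finally, $a<2^{-k}\|\bx\|_\infty$ at step $k$. For $k$ as in the statement the sum in (\ref{tail}) is therefore zero, and $x^{(k+1)}=\bx$.
\end{proof}

\section{Recovery results}
In this section $A$ and $T$ are arbitrary. We begin with a statement that holds for all magnitudes, metrics and schedules.

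\begin{thm}[Arbitrary magnitudes]\label{two}
Fix $b\in[0,\infty)^T$, and let $\bx=b\circ\sigma$ with $\sigma\in\{\pm1\}^T$. If
\begin{equation}\label{chain}
\|\sigma_{\{i\in T:\,b_i\leq t\}}\|_*<1\quad\mbox{for all }t\geq0,
\end{equation}
then $x^{(k)}=\bx$ for all $k\geq1$, for every metric and every schedule. Condition (\ref{chain}) fails for at most a fraction $2f$ of the sign patterns.
\end{thm}
\begin{proof}
For large $t$, (\ref{chain}) says $\|\sigma\|_*<1$. So $x^{(1)}=\bx$ by Lemma \ref{step}(a) with $v=\sigma$. If $x^{(k)}=\bx$, then the next linear term $y$ vanishes off $T$, and $\sigma-y=u\circ\sigma$ with $u_i=w(b_i/\theta_k)$. Each nonempty set $\{i:u_i>t\}$ is among the sets in (\ref{chain}). Thus $\|\sigma-y\|_*<1$ by Lemma \ref{levy}(c), and $x^{(k+1)}=\bx$. The sets in (\ref{chain}) are nested, so the last claim is Lemma \ref{levy}(b).
\end{proof}

The case $f=0$ is Theorem 4.1 of \cite{YX}. When all $b_i$ are equal, (\ref{chain}) reduces to $\|\sigma\|_*<1$, which gives Theorem 4.2 of \cite{YX}.

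From now on, a \emph{random signal} has independent entries on $T$, each distributed as a symmetric random variable $X$ with $\P(X=0)=0$. Its sign pattern $\sigma$ is uniform and independent of its magnitudes. Basis pursuit fails on it with probability $f$. We write $\fIL$ for the probability that IL$_1$ does not recover it.

\begin{thm}[Fixed parameter]\label{fixed}
Let $\theta_k=\theta$. Suppose that $\E\,w(|X|/\theta)^2\leq q$ with $0<q<1$. Let $1<\kappa<\kappa(q)$, and let $C=C(q,\kappa)$ be as in Proposition \ref{thin}.
\begin{itemize}
\item[(a)] For every metric, $\fIL\leq f+Cf^{\kappa}$.
\item[(b)] Let the metric be regular, and let $\gamma<1$ satisfy $f_\gamma<1/2$. With $\eps$ as in (\ref{Gamma}), put $q_0=\P(|X|\leq\eps^2\theta/L)$. Then
$$
\fIL\leq f_\gamma^{\,\kappa(1-q_0)}+Cf_\gamma^{\,\kappa}.
$$
\end{itemize}
\end{thm}
\begin{proof}
Let $\xi=\sigma-R_\theta(\bx)$. Its entries $\sigma_iw(|\bx_i|/\theta)$ satisfy the assumptions of Lemma \ref{hyper}. By Lemma \ref{step}(b), IL$_1$ recovers $\bx$ if $\|\sigma\|_*<1$ and $\|\xi\|_*<1$. So (a) follows from Proposition \ref{thin}(a) with $\gamma=1$.

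For (b), note that (\ref{mu}) holds by (\ref{half}). Put $a=\eps^2\theta/L$. The set $S=\{i:|\bx_i|>a\}$ is $(1-q_0)$-random. Suppose that some completion $v$ of $\sigma_S$ has $\|v\|_*<\gamma$, and that $\|\xi\|_*<\gamma$. Since $\|\bx\|_1-\langle v,\bx\rangle\leq2sa$, Lemma \ref{step}(a) gives
$$
\|x^{(1)}-\bx\|_\infty\leq\frac{2sa}{1-\gamma}\leq\frac{\eps\theta}{L}.
$$
Whenever $\|x^{(k)}-\bx\|_\infty\leq\eps\theta/L$, the vector $y=R_\theta(x^{(k)})$ satisfies
$$
\|y_{T^c}\|_\infty+\|\sigma-y_T\|_*\leq\eps+\|\xi\|_*+s\eps<1,
$$
and so $x^{(k+1)}=\bx$. Hence $x^{(k)}=\bx$ for all $k\geq2$. By Proposition \ref{thin}(b),
\begin{equation}\label{master}
\fIL\leq f_\gamma^{\,\kappa(1-q_0)}+\P(\|\xi\|_*\geq\gamma),
\end{equation}
and Proposition \ref{thin}(a) bounds the last term.
\end{proof}

For example, suppose that $|X|$ lies far below $\theta$ with probability $1/2$ and far above it otherwise. Then both exponents in (b) can be taken close to $2$, so the second linear program nearly squares the failure probability. The first term in (b) carries no constant, and this yields a gain for ordinary amplitudes as well.

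\begin{cor}[Strict improvement]\label{strict}
Let the metric be regular. Let $X$ have a density that is continuous and positive at $0$, for instance a Gaussian density. If $0<f<1/2$, then there are $c,\theta_0>0$, depending on $A$, $T$, the metric and the law of $X$, such that IL$_1$ with any fixed parameter $\theta\leq\theta_0$ satisfies
$$
\fIL\leq f-c\,\theta .
$$
\end{cor}
\begin{proof}
Choose $\gamma<1$ with $f_\gamma=f$. As $\theta\to0$, the ratio $q_0/\theta$ tends to a positive limit, and $\kappa(1-q_0)\geq1+q_0$. So for some $c>0$ and all small $\theta$, the first term in (\ref{master}) is at most $f-2c\theta$.

By (\ref{half}) we have $\mu<\gamma$, so there is $B$ with $\mu(1+sw(B))<\gamma$. Since $\|\xi\|_*\leq\mu\|\xi\|_1$, the event $\|\xi\|_*\geq\gamma$ requires two indices $i\in T$ with $|\bx_i|<B\theta$. Its probability is $O(\theta^2)$.
\end{proof}

We turn to the halving schedule. The next theorem involves no randomness in the signal.

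\begin{thm}[Uniform recovery from most sign patterns]\label{uniform}
Let the metric be regular, let $1\leq d\leq s$, and let $\gamma<1$ satisfy $f_\gamma<2^{-d}$. Then IL$_1$ with the halving schedule recovers every $\bx$ supported on $T$ such that
$$
|\bx|_{(j+d)}\leq|\bx|_{(j)}/\Gamma_\gamma\qquad(1\leq j\leq s-d).
$$
\end{thm}
\begin{proof}
Every window of $\bx$ has at most $d$ elements. By Lemma \ref{levy}(a), every sign pattern on at most $d$ elements of $T$ has seminorm less than $\gamma$. In particular $\mu<1$, and Proposition \ref{window} applies.
\end{proof}

A suitable $\gamma$ exists whenever $f<2^{-d}$. For $d=s$ there is no condition on $\bx$, and the hypothesis is that of \cite[Theorem 4.1]{YX}. For $d=1$ it is enough that basis pursuit recover more than half of the sign patterns.

\begin{thm}[Power law for the failure probability]\label{power}
Let the metric be regular and use the halving schedule. Let $\gamma,q\in(0,1)$, and suppose that
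\begin{equation}\label{spread}
\P(a<|X|\leq\Gamma_\gamma a)\leq q\quad\mbox{for all }a>0 .
\end{equation}
\begin{itemize}
\item[(a)] For every $0<\kappa<\kappa(q)$ there is $C'$, depending only on $q$ and $\kappa$, such that
$$
\fIL\leq C'f_\gamma^{\,\kappa}.
$$
\item[(b)] If $q\leq1/2$ and $f_\gamma<1/2$, then $\fIL\leq64\,q\,f_\gamma/(1-2f_\gamma)^2$.
\end{itemize}
\end{thm}
\begin{proof}
Part (a) holds with $C'=2^\kappa$ if $f_\gamma\geq1/2$. So by (\ref{half}) we may assume $\mu\leq1$. We claim that then, for $q<q'\leq1$ and a $q'$-random set $S$,
\begin{equation}\label{cover}
\fIL\leq4\Big\lceil\frac{1-q}{q'-q}\Big\rceil\,\P(\|\sigma_S\|_*\geq\gamma).
\end{equation}
Write $|\bx_i|=Q(U_i)$, where $Q$ is the quantile function of $|X|$ and the $U_i$ are uniform on $(0,1)$, independent of each other and of $\sigma$. By (\ref{spread}), each window has the form $\{i:U_i\in I\}$ for an interval $I\subseteq[0,1]$ of length at most $q$. Such an interval lies in one of the intervals
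$$
J_l=[u_l,u_l+q'],\qquad u_l=\min\{l(q'-q),\,1-q'\},\qquad0\leq l<\Big\lceil\frac{1-q}{q'-q}\Big\rceil .
$$
The set $S_l=\{i:U_i\in J_l\}$ is $q'$-random. Condition on the $U_i$ and order $S_l$ by their values. The windows contained in $S_l$ are intervals in this order. By Lemma \ref{levy}(d), applied on $S_l$, the probability that one of them has $\|\sigma_W\|_*\geq\gamma$ is at most $4\,\P(\|\sigma_{S_l}\|_*\geq\gamma)$. If this happens for no $l$, then Proposition \ref{window} gives recovery. This proves (\ref{cover}).

For (a), choose $q'\in(q,1)$ with $\kappa(q')>\kappa$ and use Proposition \ref{thin}(a). For (b), take $q'=2q$, so that the ceiling is at most $1/q$, and use Proposition \ref{thin}(c).
\end{proof}

Condition (\ref{spread}) holds, for example, if $\log|X|$ is uniform on an interval of length $q^{-1}\log\Gamma_\gamma$. This length grows only logarithmically with $s$ and $1/(1-\gamma)$.

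The restriction $f_\gamma<1/2$ can be removed when $\mu$ is small. The required smallness does not depend on $m$, $n$ or $s$.

\begin{thm}[Recovery from a small success rate]\label{any}
Let the metric be regular and use the halving schedule. Let $\gamma<1$ and $\nu=1-f_\gamma>0$. Suppose that (\ref{spread}) holds with $q\leq1/2$ and with $\gamma'=(1+\gamma)/2$ in place of $\gamma$. Then
$$
\fIL\leq\frac{4}{q\nu^2}\exp\Big(-\frac{(1-\gamma)^2}{576\,(q/\nu^2+\mu)}\Big).
$$
\end{thm}
\begin{proof}
The bound exceeds $1$ if $\mu>1$, so let $\mu\leq1$. Every $c\in\mathcal C$ has $\|c\|_\infty\leq\mu$. For $c\neq0$, the Berry--Esseen theorem, which holds with constant $1$, gives
$$
\nu\leq\P(|\langle c,\sigma\rangle|<1)\leq\frac{1}{\|c\|_2}+\frac{2\sum_i|c_i|^3}{\|c\|_2^3}\leq\frac3{\|c\|_2}.
$$
Let $S$ be $2q$-random and $Z=\|\sigma_S\|_*$. Then $Z$ is the maximum of the sums $\langle c,\sigma_S\rangle$ over the vertices $c$ of $\mathcal C$. Their terms are independent over $i$, centered and bounded by $\mu$, and each sum has variance at most $V=18q/\nu^2$. For such a maximum, Klein and Rio \cite[Theorems 1.1 and 1.2]{KR} proved that each of $\P(Z\geq\E Z+x)$ and $\P(Z\leq\E Z-x)$ is at most
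$$
\exp\Big(-\frac{x^2}{2V+4\mu\,\E Z+3\mu x}\Big)\qquad(x>0).
$$
Put $\delta=(1-\gamma)/4$, so that $\gamma'=\gamma+2\delta$. If $\E Z\leq\gamma+\delta$, use the upper tail with $x=\delta$. Otherwise use the lower tail with $x=\E Z-\gamma>\delta$, noting that $\E Z\leq1+x$ and that $x^2/(2V+4\mu+7\mu x)$ increases with $x$. In both cases,
$$
\P(Z\leq\gamma)\,\P(Z\geq\gamma')\leq\exp\Big(-\frac{\delta^2}{2V+7\mu}\Big).
$$
The first factor is at least $\nu^2$ by Proposition \ref{thin}(d). Now apply (\ref{cover}) with $\gamma'$ and $q'=2q$.
\end{proof}

\begin{rmk}
Theorem \ref{two} transfers every guarantee for basis pursuit with random signs, such as those in \cite{CR,Tropp}, to IL$_1$ at the cost of doubling the failure probability. If $A$ is random and its law is invariant under sign changes of the columns, the same holds for each fixed $\bx$. The theorem also covers reweighted $\ell_1$ minimization with weights $w(|x_i^{(k)}|/\theta)$, whose subproblem at $\bx$ has the same directional derivatives as (\ref{sub}). It covers the DCA-$\ell_{1-2}$ method discussed in \cite{YX} as well, with $u_i=1-|\bx_i|/\|\bx\|_2$ in the proof.
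\end{rmk}

\section{Extremal examples}
One family of matrices shows that the constants above cannot be improved. For $\omega>0$, let $A(s,\omega)$ be the identity matrix $I_s$ with one more column appended, all of whose entries equal $1/\omega$. Let $T=\{1,\dots,s\}$. Then $\|u\|_*=|\sum_iu_i|/\omega$, and the feasible points are
$$
x(t)=(\bx_1-t,\dots,\bx_s-t,\ \omega t),\qquad t\in\R .
$$
Write $x^{(k)}=x(t_k)$. Let $\bx$ have support $T$, sign pattern $\sigma$, and smallest magnitude $b$ on $T$. On $0<t<b$, the objective of (\ref{sub}) has slope
\begin{equation}\label{slope}
\omega(1-y_{s+1})-\sum_{i\leq s}(\sigma_i-y_i).
\end{equation}
If this is negative, then by convexity every minimizer has $t\geq b$.

\begin{lem}\label{trap}
In each of the following cases, $t_k\geq b$ for all $k$, for every metric and schedule. So IL$_1$ recovers neither $\bx$ nor, by symmetry, $-\bx$.
\begin{itemize}
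\item[(a)] The signs of the entries of magnitude $b$ sum to more than $\omega$, and for each larger magnitude the signs have a nonnegative sum.
\item[(b)] All signs are positive, $\omega\leq s-1$, and $\|\bx\|_\infty\leq\omega b$.
\end{itemize}
\end{lem}
\begin{proof}
In both cases $\sum_i\sigma_i>\omega$, so (\ref{slope}) is negative for $y=0$ and $t_1\geq b$. Suppose that $t_k\geq b$, and let $y=R_\theta(x(t_k))$. Then $y_{s+1}\geq0$, and $y_i\leq0$ whenever $|\bx_i|=b$.

{\bf Case (a).} The entries of magnitude $b$ contribute more than $\omega$ to the sum in (\ref{slope}). Pair each remaining negative entry $-b'$ with a positive entry $b'$. The pair contributes $R_\theta(b'+t_k)-R_\theta(b'-t_k)\geq0$. An unpaired positive entry contributes $1-y_i\geq0$. So the slope is negative.

{\bf Case (b).} The last entry of $x(t_k)$ is the largest, so $y_i\leq y_{s+1}$ for all $i$. The sum in (\ref{slope}) is thus at least $1+(s-1)(1-y_{s+1})$, and the slope is again negative.
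\end{proof}

For $s\geq2$, basis pursuit with $A(s,s-\frac32)$ fails exactly on the two constant sign patterns. So $f=2^{1-s}$ for this matrix.

\medskip
{\bf The factor $2$ in Theorem \ref{two}.} Take $A(s,s-\frac32)$, magnitudes $(1,\dots,1,2)$, and capped-$\ell_1$ with fixed $\theta=2$. If the first $s-1$ signs agree, then $\|\sigma-R_\theta(\bx)\|_*=(s-1)/(s-\frac32)>1$. By Lemma \ref{step}(b), IL$_1$ cannot remain at $\bx$. These patterns form a fraction $2^{2-s}=2f$.

\medskip
{\bf The threshold $1/2$ in Corollary \ref{strict}.} Take $A(2,\frac12)$, for which $f=1/2$. Use Gaussian amplitudes, any regular metric and any fixed $\theta$. By Lemma \ref{trap}(a), IL$_1$ fails whenever the two signs agree. By Lemma \ref{step}(b), it also fails when they differ and $|w(|\bx_1|/\theta)-w(|\bx_2|/\theta)|>1/2$. This has positive probability, so $\fIL>f$.

\medskip
{\bf The threshold $2^{-d}$ in Theorem \ref{uniform}.} The matrix $A(d+1,d-\frac12)$ has $f=2^{-d}$. By Lemma \ref{trap}(a), the vector with $d$ entries equal to $1$ and one entry equal to $b'>1$ is never recovered, however large $b'$ is.

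\medskip
{\bf The exponent $\kappa(q)$ in Theorem \ref{power}.} For each matrix below, choose $\gamma<1$ with $f_\gamma=f$. Let $|X|$ take $\lceil1/q\rceil$ values whose successive ratios exceed $\Gamma_\gamma$. Give the smallest value probability $q$ and each of the others probability at most $q$. Then (\ref{spread}) holds.

For $q\leq1/2$, take $A(s,s-\frac32)$. With probability $(q/2)^s$, all entries are positive and equal to the smallest value, and Lemma \ref{trap}(a) applies. Thus
$$
\fIL\geq(q/2)^s=(f/2)^{\log_2(2/q)},
$$
and $f\to0$ as $s\to\infty$.

For $q\geq1/2$, take $A(s,\lambda\sqrt s)$, and let $S$ be the $q$-random set of entries with the smaller of the two values. Lemma \ref{trap}(a) applies when $\sum_{i\in S}\sigma_i>\lambda\sqrt s$ and $\sum_{i\in T\setminus S}\sigma_i\geq0$. Let $G$ be standard normal. As $s\to\infty$, the central limit theorem gives
$$
f\to\P(|G|>\lambda),\qquad\liminf\fIL\geq\tfrac12\,\P(G>\lambda/\sqrt q).
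$$
As $\lambda\to\infty$, the second quantity is the first raised to the power $1/q+o(1)$. In both ranges of $q$, therefore, Theorem \ref{power}(a) is false for every $\kappa>\kappa(q)$, and no other metric or schedule repairs it.

\medskip
{\bf The range of magnitudes.} For $A(s,s-\frac32)$ we have $f_\gamma=f$ with $\gamma=1-\frac1{2s}$. Let $\log|X|$ be uniform on $[0,\log(s-\frac32)]$, with $s\geq3$. Lemma \ref{trap}(b) gives $\fIL\geq f$ for every metric and schedule. Hence Theorem \ref{power} would be false if $\Gamma_\gamma$ were replaced by a quantity of size $(s/(1-\gamma))^{o(1)}$.

\section{Conclusions}
For an arbitrary sensing matrix, the performance of IL$_1$ on a support is controlled by the fraction of sign patterns that basis pursuit misses there. The algorithm can at worst double this fraction. Below one half it strictly reduces the fraction for Gaussian amplitudes and a small smoothing parameter. For widely spread amplitudes it raises the fraction to a power, whose best value we determined. The conditioning of the matrix enters the large gains through the margin $1-\gamma$, which sets the width of a scale. We have not optimized the degree of the polynomial $\Gamma_\gamma$, and we have not treated noisy measurements.

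\end{document}
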